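# Optimal Location-Invariant Estimation of Extremal Quantile Treatment Effects under Limited Overlap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Extremal quantile treatment effects (QTEs) compare two potential outcome distributions at levels beyond the range of the data. The location-invariant estimator of Yu et al. requires heavy tails and strict overlap, and its rate is polynomially slower than necessary. We construct a location-invariant estimator that is asymptotically normal for all real extreme value indices, even if the propensity score vanishes in the outcome tail. Its confidence intervals are uniformly valid and extend to simultaneous bands. Under strict overlap we derive a local asymptotic minimax variance bound, which the estimator approaches arbitrarily closely. For heavy tails we determine the minimax relative error, $n^{-\beta/(1+\theta+2\beta)}\log n$, where $\beta$ is the second-order exponent and $\theta$ measures the loss of overlap. A data-driven threshold adapts to $\beta$ at an unavoidable iterated-logarithm cost. Joint adaptation to $\beta$ and $\theta$ is impossible.

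## 1 Introduction

A treatment can leave the mean of an outcome almost unchanged and still move its upper tail. Quantile treatment effects are designed to detect this. Let $D\in\{0,1\}$ be a treatment, $X$ a covariate, and $Y(0),Y(1)$ the potential outcomes, with distribution functions $F_j$ and quantile functions $q_j$. We observe $n$ independent copies of $(X,D,Y)$, where $Y=Y(D)$. The target is
$$\Delta(1-\tau_n)=q_1(1-\tau_n)-q_0(1-\tau_n),$$
where $\tau_n$ may be so small that $n\tau_n\to0$.

Under unconfoundedness, Firpo [9] estimated the QTE at fixed levels by inverse propensity weighting, and Zhang [20] let the level move into the tail. Deuber et al. [5] went beyond the data by extrapolating with a causal Hill estimator based on $k$ tail observations. Their estimate changes when a constant is added to all outcomes, although the target does not.

Yu et al. [19] removed this defect with a causal Fraga Alves estimator. Their main theorem has two costs. First, the effective number of observations falls from $k$ to $k_0=o(k^{2\gamma/(1+2\gamma)})$, where $\gamma>0$ is the extreme value index (EVI). Second, it assumes that a remainder term is $o_p(k_0^{-1/2})$. That remainder contains the relative error of an empirical quantile, which is typically of exact order $k_0^{-1/2}$. Yu et al. close by asking for a less variable invariant estimator and for a theory of threshold selection.

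Two later papers allow real EVIs. Miao et al. [14] use a causal moment estimator, which is not location invariant. They point out that their results are pointwise and do not give uniform coverage near $\gamma=0$. The preprint [16] uses a peaks-over-threshold approximation. We have seen only part of it, and we claim no priority for the rate $\sqrt k$ under strict overlap as such. All of [5, 14, 16, 19] assume bounded inverse propensity weights. Avella-Medina et al. [1] drop that assumption, but only at fixed and intermediate levels. We know of no earlier lower bound or adaptation theorem for extremal QTEs.

This paper makes three contributions.

1. **Inference (Theorems 1 and 2).** We prove a studentized limit theorem for a location-invariant estimator, with no auxiliary $k_0$ and no hypothesis on a remainder. It covers all real EVIs, unbounded weights, and laws that change with $n$. Neither the variances nor the ratio of the two tails need converge.
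2. **Efficiency (Theorem 3).** Under strict overlap we identify the smallest attainable asymptotic variance at a given threshold.
3. **Minimax rate and adaptation (Theorems 4 and 5).** For heavy tails we give matching upper and lower bounds, with and without knowledge of the second-order exponent.

As an illustration, take the Student-$t_3$ model $H_1$ of [19] with a nonzero location shift. Up to logarithms, the best relative error allowed by the conditions of [19] is $n^{-2/25}$, and that allowed by [5] is $n^{-1/5}$. We obtain $n^{-2/7}$, the minimax rate for $\beta=2/3$ and $\theta=0$.

Several ideas are borrowed. Our pilot is Pickands' estimator [15], whose causal version is due to Zhang [20]. Combining many quantiles to reduce its variance follows Drees [6]; see also [13]. The localized, cross-fitted quantile equation follows Kallus et al. [11]. For the EVI of a single sample, minimax bounds are due to Hall and Welsh [10] and Drees [7]. Adaptation by Lepski's method [12] at an iterated-logarithm cost is due, in that setting, to Carpentier and Kim [3] and Boucheron and Thomas [2].

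Section 2 fixes notation and assumptions. Sections 3 and 4 treat the EVI and the QTE, and Section 5 treats optimality. Proofs are in the appendix.

## 2 Preliminaries

### 2.1 Extreme Value Theory

For $\gamma\in\mathbb R$ put
$$g_\gamma(u)=\int_0^ue^{\gamma x}dx,\qquad z_\gamma(u)=\Big(1,\ g_\gamma(u),\ \int_0^uxe^{\gamma x}dx\Big)^{\!\top},\qquad f_\gamma(u)=e^{-\gamma u}z_\gamma(u).$$
Let $F$ be continuous with quantile function $q$, and define
$$\varphi(t)=q(1-e^{-t}),\qquad a(t)=\frac{\varphi(t+1)-\varphi(t)}{g_\gamma(1)}>0.$$

**Definition 1.** The *approximation error* of $F$ at level $s$ is
$$B(s)=\sup_{t\ge\log(1/s)}\ \sup_{0\le u\le2}\Big|\frac{\varphi(t+u)-\varphi(t)}{a(t)}-g_\gamma(u)\Big|.$$

If $F$ lies in the maximum domain of attraction with EVI $\gamma$, then $B(s)\to0$ as $s\to0$. Under either of the usual second-order conditions, with auxiliary function $A$, we have $B(s)=O(\sup_{x\ge1/s}|A(x)|)$, because the convergence in those conditions is locally uniform [4, Theorems 2.3.6 and 2.3.9]. This bound is $O(|A(1/s)|)$ if the second-order parameter is negative or $|A|$ is eventually monotone. Unlike the function $A$ of [5, 19], $B$ is unaffected by location shifts.

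Given an anchor $t$ and $\vartheta\in\mathbb R^3$, define the generalized Pareto quantile curve
$$G_\vartheta(u)=\varphi(t)+a(t)\{\vartheta_1+e^{\vartheta_2}g_{\gamma+\vartheta_3}(u)\}.$$

**Lemma 1.** *Let $|\gamma|\le\bar\gamma$. There is $C=C(\bar\gamma)$ such that, whenever $T\ge0$ and $(1+T)\{B(e^{-t})+|\vartheta|\}\le1/C$,*
$$\Big|\frac{G_\vartheta(T)-\varphi(t+T)}{a(t)}-z_\gamma(T)^\top\vartheta\Big|\le C|z_\gamma(T)|\{B(e^{-t})+(1+T)|\vartheta|^2\},\tag{1}$$
$$|z_{\gamma+\vartheta_3}(T)-z_\gamma(T)|\le C(1+T)|\vartheta|\,|z_\gamma(T)|.\tag{2}$$
*If $\gamma\le-c<0$, the same holds for all $T\in[0,\infty]$, with every factor $1+T$ replaced by $1$ and $C=C(\bar\gamma,c)$.*

### 2.2 Quantile Treatment Effect

The law $P$ of the data may depend on $n$ unless we say that it is fixed. Write $\pi_j(x)=P(D=j\mid X=x)$. A subscript $j$ marks the quantities of Section 2.1 for $F_j$.

**Assumption 1.** $(Y(0),Y(1))\perp D\mid X$, and $0<\pi_1(X)<1$ almost surely. Each $F_j$ is continuous and has an EVI $\gamma_j\in[-\bar\gamma,\bar\gamma]$.

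The variable $Z_j=-\log\{1-F_j(Y(j))\}$ is standard exponential, and $Y(j)=\varphi_j(Z_j)$ almost surely. We measure overlap in the outcome tail by
$$w_j(t)=\mathbb E[1/\pi_j(X)\mid Z_j=t],\qquad v_j(s)=\mathbb E[1/\pi_j(X)\mid Z_j>\log(1/s)].$$
For a threshold level $\alpha_n\to0$, put $k=n\alpha_n$ and $t_n=\log(1/\alpha_n)$. The *effective tail sample size* of arm $j$ is
$$m_j=k/v_j(\alpha_n).$$

**Assumption 2.** For $j=0,1$:

(i) $m_j\to\infty$ and $\sqrt{m_j}\,B_j(\alpha_n)\to0$;

(ii) the conditional laws of $1/\{\pi_j(X)v_j(\alpha_n)\}$ given $Z_j>t_n$ are uniformly integrable.

Under strict overlap, meaning $c\le\pi_1\le1-c$, part (ii) is automatic and $m_j\asymp k$.

For an example without strict overlap, let $X$ be standard exponential and $\pi_1(x)=1/(1+e^{\theta x})$ with $0<\theta<1$. Let $Y(1)$ be $e^{\gamma X}$, $\gamma>0$, times an independent uniform variable on $[1,2]$. Then $|Z_1-X|$ is bounded, so (ii) holds for the treated arm, with $w_1(t)\asymp e^{\theta t}$ and $m_1\asymp n\alpha_n^{1+\theta}$.

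## 3 Causal Extreme Value Index Estimator

### 3.1 Definition of the Estimator

Fix a grid $0<u_1<\dots<u_L$ containing $1,2,3$. Put $s_l=\alpha_ne^{-u_l}$ and $\mu_{j,l}(x)=P(Z_j>t_n+u_l\mid X=x)$.

Split the sample into a fixed number of folds of nearly equal size. At observation $i$, let $\hat\pi_j$ and $\hat\mu_{j,l}\in[0,1]$ be estimates of $\pi_j$ and $\mu_{j,l}$ computed from the other folds. The choice $\hat\mu_{j,l}=0$ is allowed and gives plain inverse propensity weighting. Define
$$\hat\zeta_{j,l,i}(y)=\frac1{s_l}\Big[\frac{\mathbf 1\{D_i=j\}}{\hat\pi_j(X_i)}\big(\mathbf 1\{Y_i>y\}-\hat\mu_{j,l}(X_i)\big)+\hat\mu_{j,l}(X_i)\Big]-1,$$
and estimate $q_j(1-s_l)$ by
$$\hat y_j(u_l)=\inf\Big\{y:\sum_i\hat\zeta_{j,l,i}(y)\le0\Big\}.\tag{3}$$

We fit a curve $b+ag_\gamma(u)$ to these quantiles in two steps. The *pilot* interpolates at $u=1,2,3$:
$$\tilde\gamma_j=\log\frac{\hat y_j(3)-\hat y_j(2)}{\hat y_j(2)-\hat y_j(1)},\qquad \tilde a_j=\frac{\hat y_j(2)-\hat y_j(1)}{e^{\tilde\gamma_j}g_{\tilde\gamma_j}(1)},\qquad \tilde b_j=\hat y_j(1)-\tilde a_jg_{\tilde\gamma_j}(1).\tag{4}$$

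The second step is a generalized least squares correction. Stacking arm 1 above arm 0, let $e\in\mathbb R^{2L}$ have entries
$$e_{j,l}=e^{-\tilde\gamma_ju_l}\Big\{\frac{\hat y_j(u_l)-\tilde b_j}{\tilde a_j}-g_{\tilde\gamma_j}(u_l)\Big\},$$
and let $\hat\zeta_i\in\mathbb R^{2L}$ have entries $\hat\zeta_{j,l,i}(\hat y_j(u_l))$. Let $J$ be the $2L\times6$ block-diagonal matrix whose block $J_j$ has rows $f_{\gamma_j}(u_l)^\top$. Define $\tilde J$ likewise with $\tilde\gamma_j$. Set
$$\hat\Sigma=n^{-2}\sum_i\hat\zeta_i\hat\zeta_i^\top,\qquad\hat\Omega=(\tilde J^\top\hat\Sigma^{-1}\tilde J)^{-1},\qquad\hat h=\hat\Omega\tilde J^\top\hat\Sigma^{-1}e,$$
$$\hat b_j=\tilde b_j+\tilde a_j\hat h_{j,1},\qquad\hat a_j=\tilde a_je^{\hat h_{j,2}},\qquad\hat\gamma_j=\tilde\gamma_j+\hat h_{j,3}.\tag{5}$$
If $L=3$, then $e=0$ and we take (5) to be the pilot.

### 3.2 Asymptotic Properties of the Estimator

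Let $\mathbb E_X$ integrate over a new covariate, holding the fitted functions fixed.

**Assumption 3.** Either $\mu^*_{j,l}=0$ for all $j,l$, or $\mu^*_{j,l}=\mu_{j,l}$ for all $j,l$, and in every fold:

(i) $\|\pi_j/\hat\pi_j-1\|_\infty=o_p(1)$;

(ii) $\mathbb E_X[(\hat\mu_{j,l}-\mu^*_{j,l})^2/\pi_j]=o_p(\alpha_nv_j(\alpha_n))$;

(iii) $\mathbb E_X[(\pi_j/\hat\pi_j-1)(\mu_{j,l}-\hat\mu_{j,l})]=o_p(\alpha_n/\sqrt{m_j})$.

With $\hat\mu_{j,l}=0$, all three parts follow from $\|\pi_j/\hat\pi_j-1\|_\infty=o_p(m_j^{-1/2})$. In general, only the product of the two errors must be this small. It suffices that the assumption hold after $\hat\pi_j$ is replaced by $\pi_j$ on a set of probability $o(1/n)$, which helps with unbounded covariates.

Let $\zeta\in\mathbb R^{2L}$ be the centred vector with entries
$$\zeta_{j,l}=\frac1{s_l}\Big[\frac{\mathbf 1\{D=j\}}{\pi_j(X)}\big(\mathbf 1\{Z_j>t_n+u_l\}-\mu^*_{j,l}(X)\big)+\mu^*_{j,l}(X)\Big]-1,$$
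and let $\bar\zeta$ be its sample mean. Put
$$M_r=\operatorname{diag}(\sqrt{m_1}I_r,\sqrt{m_0}I_r),\qquad\Sigma_n=M_L\operatorname{Cov}(\bar\zeta)M_L,\qquad\Omega_n=(J^\top\Sigma_n^{-1}J)^{-1}.$$

**Assumption 4.** The smallest eigenvalue of $\Sigma_n$ is bounded away from zero.

When $\mu^*=0$, direct calculation gives
$$(\Sigma_n)_{(j,l),(j',l')}=\mathbf 1\{j=j'\}\,e^{u_l+u_{l'}}\int_{u_l\vee u_{l'}}^\infty\frac{w_j(t_n+u)}{v_j(\alpha_n)}e^{-u}du+O(\alpha_n).\tag{6}$$
If $w_j\ge c\,v_j(\alpha_n)$ on $[t_n,\infty)$, each block of the leading term dominates $c$ times the positive definite matrix $(e^{u_l\wedge u_{l'}})$. So for plain weighting, Assumption 4 holds under strict overlap and in the example of Section 2.2.

**Lemma 2.** *Under Assumptions 1–4,*
$$\frac{\hat y_j(u_l)-\varphi_j(t_n)}{a_j(t_n)}=g_{\gamma_j}(u_l)+e^{\gamma_ju_l}\bar\zeta_{j,l}+o_p(m_j^{-1/2}).$$
*Moreover, $\Sigma_n$ is bounded, $\Sigma_n^{-1/2}M_L\bar\zeta\xrightarrow{d}\mathcal N(0,I_{2L})$, and $M_L\hat\Sigma M_L-\Sigma_n\xrightarrow{p}0$.*

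Let $\hat\vartheta\in\mathbb R^6$ stack the standardized errors
$$\hat\vartheta_j=\Big(\frac{\hat b_j-\varphi_j(t_n)}{a_j(t_n)},\ \log\frac{\hat a_j}{a_j(t_n)},\ \hat\gamma_j-\gamma_j\Big)^{\!\top}.$$

**Theorem 1.** *Under Assumptions 1–4, the eigenvalues of $\Omega_n$ are bounded away from $0$ and $\infty$, and*
$$\Omega_n^{-1/2}M_3\hat\vartheta\xrightarrow{d}\mathcal N(0,I_6),\qquad M_3\hat\Omega M_3-\Omega_n\xrightarrow{p}0.$$

## 4 Extremal Quantile Treatment Effect Estimator

### 4.1 Definition of the Extremal QTE Estimator

For $\tau\le\alpha_n$ write $T=\log(\alpha_n/\tau)$, and define
$$\hat\Delta(1-\tau)=\{\hat b_1+\hat a_1g_{\hat\gamma_1}(T)\}-\{\hat b_0+\hat a_0g_{\hat\gamma_0}(T)\}.\tag{7}$$
Its standard error is given by
$$\hat\sigma^2(\tau)=\hat\nabla^\top\hat\Omega\hat\nabla,\qquad\hat\nabla=\big(\hat a_1z_{\hat\gamma_1}(T)^\top,\ -\hat a_0z_{\hat\gamma_0}(T)^\top\big)^\top.$$
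Throughout, a QTE estimate is set to zero if its formula is undefined.

**Remark 1.** Suppose that $\hat\pi_j$ and $\hat\mu_{j,l}$ use the outcomes only through their ranks, or not at all. Replacing each $Y_i$ by $\lambda Y_i+c$, with $\lambda>0$, transforms (3) in the same way. It leaves $\tilde\gamma_j$, $e$ and $\hat\Sigma$ unchanged. Hence $\hat\Delta$ and $\hat\sigma$ are multiplied by $\lambda$ and do not depend on $c$.

### 4.2 Asymptotic Properties of the Extremal QTE Estimator

Call a sequence $\tau_n\in[0,\alpha_n]$ *admissible* if, for each $j$, either $\log(\alpha_n/\tau_n)=o(\sqrt{m_j})$ or $\limsup_n\gamma_j<0$. When both tails are short, this includes the endpoint $\tau_n=0$.

**Theorem 2.** *Let Assumptions 1–4 hold and let $\tau_n$ be admissible. Then*
$$\frac{\hat\Delta(1-\tau_n)-\Delta(1-\tau_n)}{\hat\sigma(\tau_n)}\xrightarrow{d}\mathcal N(0,1).$$
*For every $x>0$,*
$$\liminf_nP\Big(|\hat\Delta(1-\tau)-\Delta(1-\tau)|\le x\,\hat\sigma(\tau)\ \text{ for all }\tau\in[\tau_n,\alpha_n]\Big)\ge P(\chi^2_6\le x^2).$$
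*Uniformly over these $\tau$, $\hat\sigma^2(\tau)$ is of exact order $\sum_ja_j(t_n)^2|z_{\gamma_j}(T)|^2/m_j$ in probability.*

The theorem holds along arbitrary sequences of laws. Coverage is therefore uniform over any class in which the assumptions hold uniformly, including classes in which the EVIs change sign.

For a fixed heavy-tailed law and $T=\log(\alpha_n/\tau_n)\to\infty$, we have $a_j(t_n)|z_{\gamma_j}(T)|\sim Tq_j(1-\tau_n)$. Under strict overlap, the error relative to the larger quantile is then of order $T/\sqrt k$. This is the rate of [5], now with location invariance and with a bias condition that does not depend on the origin.

**Remark 2.** Assumption 3 and the sieve conditions of [5, 19] are not nested. This does not affect the rate. Under those conditions, Firpo's intermediate quantiles have relative error $O_p(k^{-1/2})$ [5, Lemma G.1 and Theorem G.1]. Inserting them into (4) and applying Lemma 1 again gives the rate $T/\sqrt k$.

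## 5 Optimality

### 5.1 The Variance Bound

**Assumption 5.** The law $P$ is fixed and satisfies strict overlap. For $j=0,1$, we have $\gamma_j>-1/2$, $w_j(t)\to\bar w_j$ and $\sup_xP(Z_j>t\mid X=x)\to0$ as $t\to\infty$.

The last condition says that no covariate value makes an extreme outcome likely; compare Assumption 6 of [5]. With $T=\log(\alpha_n/\tau_n)$, define
$$\sigma_{*}^2=\frac1k\sum_{j}\bar w_j\,a_j(t_n)^2\,z_{\gamma_j}(T)^\top\Lambda_{\gamma_j}z_{\gamma_j}(T),\qquad
\Lambda_\gamma=\begin{pmatrix}1&\gamma&0\\ \gamma&1+(1+\gamma)^2&-(1+\gamma)\\0&-(1+\gamma)&(1+\gamma)^2\end{pmatrix}.$$
The lower $2\times2$ block of $\Lambda_\gamma$ is the one-sample maximum likelihood covariance [8].

**Theorem 3.** *Let Assumptions 1, 2 and 5 hold, and let $\tau_n$ be admissible.*

*(i) Fix $\varepsilon>0$ and use the grid $\{l/N:1\le l\le N^2\}$, with $N$ fixed and sufficiently large. If Assumption 3 holds with $\mu^*=0$, then $P\{\hat\sigma(\tau_n)\le(1+\varepsilon)\sigma_*\}\to1$.*

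*(ii) Suppose that $B_0(s)=B_1(s)=0$ for some $s>0$. There are laws $P_{n,\nu}$, $\nu\in\mathbb R$, that satisfy Assumption 1, have the same distribution of $(X,D)$ as $P$, and have $B_j(\alpha_n)=0$. Their sample laws are contiguous to that of $P$. For every estimator $\check\Delta$ and every $x>0$,*
$$\sup_{H\subset\mathbb R\text{ finite}}\liminf_n\max_{\nu\in H}P_{n,\nu}\big(|\check\Delta-\Delta_{P_{n,\nu}}(1-\tau_n)|>x\sigma_*\big)\ge P(|\mathcal N(0,1)|>x).$$

Take $\hat\mu=0$, and a propensity estimate based on $(X_i,D_i)$ with uniform error $o_p(k^{-1/2})$. Theorem 2 then applies under each $P_{n,\nu}$, and contiguity preserves (i). So (7) attains the bound in (ii) up to the factor $1+\varepsilon$.

For heavy tails and $T\to\infty$,
$$\sigma_*^2\sim\frac{T^2}k\sum_j\bar w_j(1+\gamma_j)^2q_j(1-\tau_n)^2.$$
The causal Hill estimator has the smaller constant $\gamma_j^2$ in place of $(1+\gamma_j)^2$. This is no contradiction, since it treats the origin of the Pareto tail as known.

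### 5.2 The Minimax Rate

Fix $0<\underline\gamma<\bar\gamma$, $\theta\in[0,1)$ and $K\ge2/(1-\theta)$. For $\beta>0$, let $\mathcal P(\beta,\theta)$ consist of the laws satisfying Assumption 1 with $\gamma_j\in[\underline\gamma,\bar\gamma]$ and
$$B_j(s)\le Ks^\beta,\qquad v_j(s)\le Ks^{-\theta}\qquad(0<s\le1/2,\ j=0,1).$$
Let $n\tau_n=O(1)$ and $\log(1/\tau_n)=O(\log n)$. We use the loss
$$\mathcal L(\check\Delta)=\frac{|\check\Delta-\Delta(1-\tau_n)|}{\max_ja_j(\log(1/\tau_n))}.$$
Since $a_j(t)\sim\gamma_j\varphi_j(t)$, this is a location-invariant form of relative error. Put
$$R_n(\beta,\theta)=n^{-\beta/(1+\theta+2\beta)},\qquad\bar R_n(\beta,\theta)=(n/\log\log n)^{-\beta/(1+\theta+2\beta)}.$$
We say that $\hat\pi$ has *accuracy* $\eta_n$ on a class if $\max_{i,j}|\log\{\hat\pi_j(X_i)/\pi_j(X_i)\}|\le\eta_n$ with probability tending to one, uniformly on the class.

**Theorem 4.** *(i) Take $L=3$, $\hat\mu=0$ and $\alpha_n=n^{-1/(1+\theta+2\beta)}$. Then $\mathcal L(\hat\Delta)=O_p(R_n(\beta,\theta)\log n)$, uniformly on any subclass of $\mathcal P(\beta,\theta)$ on which $\hat\pi$ has accuracy $R_n(\beta,\theta)$. If $\pi$ is known, this is the whole class.*

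*(ii) There is $c>0$ such that, even if $\pi$ is known,*
$$\liminf_n\ \inf_{\check\Delta}\ \sup_{P\in\mathcal P(\beta,\theta)}P\{\mathcal L(\check\Delta)\ge cR_n(\beta,\theta)\log n\}\ge1/4.$$

### 5.3 Adaptive Choice of the Threshold

The following rule uses $K$, $\theta$ and $\bar\gamma$, but not $\beta$. Let $n_b$ be the smallest odd integer that is at least $16\log\log n$. Form $n_b$ disjoint blocks of $n'=\lfloor n/n_b\rfloor$ observations. Then proceed separately for each arm.

1. For an integer $l$, compute in each block the weighted quantile (3) at tail level $e^{-l}$, with $\hat\mu=0$. As in the median-of-means method, let $\check y_l$ be the median over the blocks.
2. Put $S_l=\check y_{l+1}-\check y_l$ and $\check\gamma_l=\log(S_{l+1}/S_l)$.
3. Put $\epsilon_l=7(Ke^{(1+\theta)l}/n')^{1/2}$, $\lambda_l=3(2+\bar\gamma)\epsilon_{l+2}$ and $\mathcal R=\{l\ge\log\log n:\lambda_l\le1/\log n\}$.
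4. Let $\hat l$ be the least $l\in\mathcal R$ such that $|\check\gamma_l-\check\gamma_i|\le4\lambda_i$ for all $i\in\mathcal R$ with $i\ge l$.
5. Estimate $\varphi_j(t)$ by $\check\varphi_j(t)=\check y_{\hat l}+S_{\hat l}\,g_{\check\gamma_{\hat l}}(t-\hat l)/g_{\check\gamma_{\hat l}}(1)$.

Set $\hat\Delta^{\rm ad}=(\check\varphi_1-\check\varphi_0)(\log(1/\tau_n))$. It is location invariant for the same reason as (7).

**Theorem 5.** *(i) For every $\beta>0$, $\mathcal L(\hat\Delta^{\rm ad})=O_p(\bar R_n(\beta,\theta)\log n)$, uniformly on any subclass of $\mathcal P(\beta,\theta)$ on which $\hat\pi$ has accuracy $\bar R_n(\beta,\theta)$.*

*(ii) For $0<\beta_1<\beta_2$ there is $c>0$ such that, even if $\pi$ is known,*
$$\liminf_n\ \inf_{\check\Delta}\ \sup_{\beta\in[\beta_1,\beta_2]}\ \sup_{P\in\mathcal P(\beta,\theta)}P\{\mathcal L(\check\Delta)\ge c\bar R_n(\beta,\theta)\log n\}\ge1/2.$$

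*(iii) Let $\theta>0$ and $\beta'>\beta$. The bound of Theorem 4(ii), with rate $R_n(\beta,\theta)\log n$, also holds with the supremum taken over $\mathcal P(\beta,0)\cup\mathcal P(\beta',\theta)$.*

The rate in (iii) exceeds the minimax rate of each of the two classes by a power of $n$. Thus no estimator adapts to $\beta$ and $\theta$ together, and some prior information on tail overlap is needed.

## 6 Conclusion

Location invariance costs nothing in the rate of convergence, whereas a loss of overlap in the outcome tail changes the exponent. Theorems 3 and 5 address the two questions raised in [19].

Several limits remain. The variance bound is proved only under Assumption 5, and the minimax rates only for heavy tails. Weights with infinite variance in the outcome tail are not covered. The adaptive rule has conservative constants and provides no confidence interval. We have not studied finite-sample performance.

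## A Proofs

### A.1 Asymptotic Theory

Constants $c,C>0$ do not depend on $n$ and may change between lines. We drop the index $j$ when treating one arm. The lower bounds use three standard results.

**Local asymptotic minimax theorem** [18, Theorem 3.11.5]. Suppose that, for each $\nu\in\mathbb R$, $\log(dQ_{n,\nu}/dQ_{n,0})=\nu V_n-\nu^2/2+o_p(1)$ with $V_n\xrightarrow{d}\mathcal N(0,1)$ under $Q_{n,0}$. Suppose also that $\psi_n(\nu)\to\nu$. Then, for any estimators $\hat\psi_n$ and $x>0$,
$$\sup_{H\text{ finite}}\liminf_n\max_{\nu\in H}Q_{n,\nu}(|\hat\psi_n-\psi_n(\nu)|>x)\ge P(|\mathcal N(0,1)|>x).$$

**Two-point bound** [17, Chapter 2]. Suppose two sample laws are within total variation $1/2$ and their targets differ by $2d$. Under one of them, any estimator errs by at least $d$ with probability at least $1/4$. A Kullback–Leibler divergence of at most $1/2$ suffices.

**Fano's inequality** [17, Chapter 2]. If $\mathrm{KL}(Q_i\|Q_0)\le\kappa$ for $i=1,\dots,N$, every test between $Q_1,\dots,Q_N$ has maximal error probability at least $1-(\kappa+\log2)/\log N$.

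### A.2 Proof of Lemma 1

Let $\delta=B(e^{-t})$. Taking $u=2$ in Definition 1 gives $a(t'+1)/a(t')=e^\gamma+O(\delta)$ for $t'\ge t$. By iteration,
$$|a(t+i)/a(t)-e^{\gamma i}|\le C\delta\,i\,e^{(\gamma+C\delta)i}.$$
For integers $0\le i\le T$, put $x_i=\min(1,T-i)$. Then
$$\varphi(t+T)-\varphi(t)=\sum_ia(t+i)\{g_\gamma(x_i)+O(\delta)\},\qquad g_\gamma(T)=\sum_ie^{\gamma i}g_\gamma(x_i).$$
Hence
$$\Big|\frac{\varphi(t+T)-\varphi(t)}{a(t)}-g_\gamma(T)\Big|\le C\delta\sum_{0\le i\le T}(1+i)e^{(\gamma+C\delta)i}\le C'\delta\,|z_{\gamma+C\delta}(T)|.\tag{A.1}$$
The last step compares the term $i\ge1$ with $\int_{i-1}^ixe^{(\gamma+C\delta)x}dx$.

If $|\gamma'-\gamma|T\le1$, then $|e^{(\gamma'-\gamma)x}-1|\le2T|\gamma'-\gamma|$ on $[0,T]$. This proves (2). It also lets us replace $z_{\gamma+C\delta}$ by $z_\gamma$ in (A.1).

By (2), the gradient of $\vartheta\mapsto G_\vartheta(T)/a(t)$ is within $C(1+T)|\vartheta||z_\gamma(T)|$ of $z_\gamma(T)$. The mean value theorem and (A.1) give (1).

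If $\gamma\le-c$, the derivative of $z_{\gamma'}(T)$ in $\gamma'$ is bounded uniformly over $T\le\infty$ and $\gamma'\le-c/2$. Since $|z_\gamma|\ge1$, the same argument works without the factors $1+T$. ∎

### A.3 Proof of Lemma 2

Fix $j,l$. Write $v=v_j(\alpha_n)$, $\mu=\mu_{j,l}$, $W=\mathbf 1\{D=j\}/\pi(X)$ and $\hat W=\mathbf 1\{D=j\}/\hat\pi(X)$. We use $s_l\asymp\alpha_n$, $\mathbb E[\mu/\pi]\le\alpha_nv$ and $v/\alpha_n=n/m$ throughout.

**Step 1: The oracle sums.** We have $|s_l\zeta_{j,l}|\le2/\pi(X)$ and
$$\mathbb E[(s_l\zeta_{j,l})^2\mid X]\le6\mu/\pi+3\alpha_n^2.$$
Thus $\Sigma_n$ is bounded.

The event $\{\sqrt m|\zeta_{j,l}|/n>\varepsilon\}$ is contained in $\mathcal A=\{1/\pi(X)>c\varepsilon v\sqrt m\}$. By Assumption 2,
$$\frac mn\mathbb E[\zeta_{j,l}^2\mathbf 1_{\mathcal A}]\le C\,\mathbb E\Big[\frac{\mathbf 1_{\mathcal A}}{\pi(X)v}\ \Big|\ Z>t_n\Big]+C\alpha_n\to0.$$
This is Lindeberg's condition for each coordinate of $M_L\zeta_i/n$, and hence for the vector. With Assumption 4 it gives the central limit theorem.

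It also gives
$$n^{-2}\sum_iM_L\zeta_i\zeta_i^\top M_L-\Sigma_n\xrightarrow{p}0.\tag{A.2}$$
Indeed, the terms with $|M_L\zeta_i/n|\le\varepsilon$ contribute a variance of at most $C\varepsilon^2$ to each entry, and the sum of the other terms tends to zero in mean.

**Step 2: The estimated functions.** For fixed $\kappa\in\mathbb R$, put
$$y(\kappa)=\varphi(t_n+u_l+\kappa/\sqrt m),\qquad\mathbf 1_\kappa=\mathbf 1\{Z>t_n+u_l+\kappa/\sqrt m\}.$$
The difference $\Psi(\kappa)=\hat\zeta_{j,l}(y(\kappa))-\zeta_{j,l}$ satisfies
$$s_l\Psi(\kappa)=\hat W(\mathbf 1_\kappa-\mathbf 1_0)+(\hat W-W)(\mathbf 1_0-\mu^*)-(\hat W-1)(\hat\mu-\mu^*).$$

Let $\mathbb E'$ denote expectation given the other folds. Unconfoundedness gives $\mathbb E'[\hat W\mid X,Z]=\pi/\hat\pi$. Since $\mathbf 1_\kappa-\mathbf 1_0$ has constant sign, Assumptions 3(i) and 3(iii) yield
$$\mathbb E'\Psi(\kappa)=(1+o_p(1))(e^{-\kappa/\sqrt m}-1)+s_l^{-1}\mathbb E_X[(\pi/\hat\pi-1)(\mu-\hat\mu)]=\frac{-\kappa+o_p(1)}{\sqrt m}.$$

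With probability tending to one,
$$s_l^2\,\mathbb E'\Psi(\kappa)^2\le C\Big\{\mathbb E\frac{|\mathbf 1_\kappa-\mathbf 1_0|}\pi+\Big\|\frac\pi{\hat\pi}-1\Big\|_\infty^2\alpha_nv+\mathbb E_X\frac{(\hat\mu-\mu^*)^2}\pi\Big\}.$$
Since $u_l>0$, the event $\{\mathbf 1_\kappa\ne\mathbf 1_0\}$ eventually lies in $\{Z>t_n\}$, and its conditional probability tends to zero. The first term is therefore $o(\alpha_nv)$ by uniform integrability. The other two are $o_p(\alpha_nv)$ by Assumption 3. So $\mathbb E'\Psi(\kappa)^2=o_p(n/m)$.

The conditional Chebyshev and Markov inequalities, applied fold by fold, give
$$\frac{\sqrt m}n\sum_i\Psi_i(\kappa)\xrightarrow{p}-\kappa,\qquad\frac m{n^2}\sum_i\Psi_i(\kappa)^2\xrightarrow{p}0.\tag{A.3}$$

**Step 3: Inversion.** Each $\Psi_i$ is nonincreasing in $\kappa$, so the first limit in (A.3) is uniform on compact sets. Also $\hat y(u_l)\le y$ if and only if $\sum_i\hat\zeta_{j,l,i}(y)\le0$. Since $\sqrt m\,\bar\zeta_{j,l}=O_p(1)$, for each $\varepsilon>0$ we have
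$$y(\sqrt m\,\bar\zeta_{j,l}-\varepsilon)<\hat y(u_l)\le y(\sqrt m\,\bar\zeta_{j,l}+\varepsilon)$$
with probability tending to one. Lemma 1 with $\vartheta=0$, Assumption 2(i) and $g_\gamma'(u)=e^{\gamma u}$ give the stated expansion.

**Step 4: The covariance estimate.** On the event $y(-\kappa)<\hat y(u_l)\le y(\kappa)$, monotonicity gives
$$|\hat\zeta_{j,l,i}(\hat y(u_l))-\zeta_{j,l,i}|\le|\Psi_i(\kappa)|+|\Psi_i(-\kappa)|.$$
By Step 3, this event has probability arbitrarily close to one for large $\kappa$ and $n$. The second limit in (A.3), together with (A.2) and the Cauchy–Schwarz inequality, proves the last claim. ∎

### A.4 Proof of Theorem 1

For $h\ne0$, the function $h^\top z_\gamma(u)$ has derivative $(h_2+h_3u)e^{\gamma u}$, so it has at most two zeros. Hence $J$ has full column rank. By compactness, its singular values are bounded away from $0$ and $\infty$. The eigenvalue bounds for $\Omega_n$ follow.

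Define $\tilde\vartheta_j$ from the pilot in the same way as $\hat\vartheta_j$. The map (4) is smooth, affine equivariant, and exact on generalized Pareto curves. Lemma 2 therefore gives $\tilde\vartheta_j=O_p(m_j^{-1/2})$. A Taylor expansion of the pilot curve gives
$$\frac{\tilde b_j+\tilde a_jg_{\tilde\gamma_j}(u_l)-\varphi_j(t_n)}{a_j(t_n)}=g_{\gamma_j}(u_l)+z_{\gamma_j}(u_l)^\top\tilde\vartheta_j+O_p(1/m_j).$$
Subtract this from the expansion in Lemma 2. Since $M_LJ=JM_3$, we obtain
$$M_Le=M_L\bar\zeta-JM_3\tilde\vartheta+o_p(1).$$

Likewise $M_L\tilde J=\tilde JM_3$, and $\tilde J-J\xrightarrow{p}0$. With Lemma 2, this gives $M_3\hat\Omega M_3-\Omega_n\xrightarrow{p}0$ and
$$M_3\hat h=\Omega_nJ^\top\Sigma_n^{-1}M_L\bar\zeta-M_3\tilde\vartheta+o_p(1).$$
By (5), $\hat\vartheta_j=\tilde\vartheta_j+\hat h_j+O_p(1/m_j)$. Therefore
$$M_3\hat\vartheta=\Omega_nJ^\top\Sigma_n^{-1}M_L\bar\zeta+o_p(1).$$
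The leading term has covariance $\Omega_n$. Lemma 2 gives the normal limit along every subsequence on which $J$ and $\Sigma_n$ converge, and hence along the whole sequence. ∎

### A.5 Proof of Theorem 2

Define $\nabla$ as $\hat\nabla$, with $a_j(t_n)$ and $\gamma_j$ in place of their estimates. Put $\sigma^2=\nabla^\top M_3^{-1}\Omega_nM_3^{-1}\nabla$. By Theorem 1,
$$\sigma^2\asymp|M_3^{-1}\nabla|^2=\sum_ja_j(t_n)^2|z_{\gamma_j}(T)|^2/m_j.$$

The fitted curve in arm $j$ is $G_{\hat\vartheta_j}$ with anchor $t_n$. We have $\hat\vartheta_j=O_p(m_j^{-1/2})$ and $B_j(\alpha_n)=o(m_j^{-1/2})$. By admissibility, (1) and (2) apply uniformly over $\tau\in[\tau_n,\alpha_n]$ and give
$$\hat\Delta(1-\tau)-\Delta(1-\tau)=\nabla^\top\hat\vartheta+o_p(\sigma),\qquad|M_3^{-1}(\hat\nabla-\nabla)|=o_p(\sigma).$$

The second relation and Theorem 1 give $\hat\sigma/\sigma\xrightarrow{p}1$ uniformly. Theorem 1 also gives $\nabla^\top\hat\vartheta/\sigma\xrightarrow{d}\mathcal N(0,1)$ at $\tau=\tau_n$. For the band, the Cauchy–Schwarz inequality gives, as in Scheffé's method,
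$$\sup_\tau|\nabla^\top\hat\vartheta|/\sigma\le|\Omega_n^{-1/2}M_3\hat\vartheta|.$$
The square of the right side converges in distribution to $\chi^2_6$. ∎

### A.6 Proof of Theorem 3

Fix $p$ with $\max(0,-\gamma_0,-\gamma_1)<p<1/2$. In each arm, $|f_\gamma(u)|+|f_\gamma'(u)|\le Ce^{pu}$ for $u\ge-2$.

For $h\in\mathbb R^3$, let $d=h^\top f_\gamma$. Then $d(0)=h_1$ and
$$d'(u)=-\gamma d(u)+h_2+h_3u=(h_2-\gamma h_1)e^{-\gamma u}+h_3g_{-\gamma}(u).$$
The Gram matrix of $e^{-\gamma u}$ and $g_{-\gamma}(u)$ in $L^2([0,\infty),e^{-u}du)$ is
$$\frac1{(1+\gamma)(1+2\gamma)}\begin{pmatrix}1+\gamma&1\\1&2\end{pmatrix}=\begin{pmatrix}2(1+\gamma)&-(1+\gamma)\\-(1+\gamma)&(1+\gamma)^2\end{pmatrix}^{-1}.$$
Integration by parts and this formula give
$$\int_0^\infty(d-d')^2e^{-u}du=d(0)^2+\int_0^\infty d'^2e^{-u}du=h^\top\Lambda_\gamma^{-1}h.\tag{A.4}$$

**Step 1: Part (i).** By (6), $\Sigma_n\to\operatorname{diag}(\Gamma,\Gamma)$, where $\Gamma=(e^{u_l\wedge u_{l'}})$. This is the covariance of Brownian motion at the times $e^{u_l}$. Independence of the increments gives
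$$h^\top J_j^\top\Gamma^{-1}J_jh=e^{-u_1}d(u_1)^2+\sum_{l<L}\frac{\{d(u_{l+1})-d(u_l)\}^2}{e^{u_{l+1}}-e^{u_l}}.$$
As $N\to\infty$, this converges to (A.4) by dominated convergence, with envelope $Ce^{(2p-1)u}$. Thus $(J_j^\top\Gamma^{-1}J_j)^{-1}\to\Lambda_{\gamma_j}$. Part (i) follows, since $m_j\sim k/\bar w_j$ and $\hat\sigma/\sigma\xrightarrow{p}1$.

**Step 2: The perturbed tails.** For part (ii), fix $\nu$ and set
$$h_j=\nu(2j-1)\frac{\bar w_ja_j(t_n)}{\sqrt k\,\sigma_*}\Lambda_{\gamma_j}z_{\gamma_j}(T),\qquad\vartheta_j=h_j/\sqrt k.$$
Then
$$\sum_jh_j^\top\Lambda_{\gamma_j}^{-1}h_j/\bar w_j=\nu^2,\qquad\nabla^\top\vartheta=\nu\sigma_*.\tag{A.5}$$
In particular, the $h_j$ are bounded.

Work in one arm, with anchor $t_n$. For large $n$, (A.1) applied at $t_n-1$ with $\delta=0$ shows that $\varphi(t_n+u)=G_0(u)$ for $u\ge-1$. Fix $p'\in(1,1/(2p))$ and put $\bar u=p'\log k$. Then
$$k^{-1/2}e^{p\bar u}\to0,\qquad ke^{-\bar u}\to0.$$

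On $[-2,\bar u+1]$ we have $|G_\vartheta(u)-G_0(u)|\le Ca(t_n)k^{-1/2}e^{(\gamma+p)u}$, while $G_0'(u)=a(t_n)e^{\gamma u}$. By the intermediate value theorem, for $u\in[-k^{-1/4},\bar u]$ the equation
$$G_\vartheta(r(u))=G_0(u)$$
has a solution with $|r(u)-u|\le Ck^{-1/2}e^{pu}$. It is unique because $G_\vartheta$ is increasing. In particular, $r(-k^{-1/4})<0$ for large $n$.

Continue $r$ with slope one beyond $\bar u$, and put $\ell(u)=r'(u)e^{u-r(u)}$. Differentiating the equation gives
$$\log\ell(u)=(1+\gamma)\{u-r(u)\}-\vartheta_2-\vartheta_3r(u)\qquad(u<\bar u).$$
Consequently, on $[-k^{-1/4},\infty)$,
$$|\ell(u)-1|\le Ck^{-1/2}e^{p(u\wedge\bar u)}.\tag{A.6}$$
For fixed $u\ge0$, the equation also gives $\sqrt k\{u-r(u)\}=d(u)+o(1)$. Hence
$$\sqrt k\{\ell(u)-1\}=d(u)-d'(u)+o(1).\tag{A.7}$$

**Step 3: The perturbed laws.** Let $\mathcal B=\{Z>t_n-k^{-1/4}\}$, and define
$$\xi^+=\frac{\ell(Z-t_n)-1}{\pi(X)w(Z)}\mathbf 1_{\mathcal B},\qquad\xi=\xi^+-\frac{\mathbb E[\xi^+\mid X]}{P(\mathcal B^c\mid X)}\mathbf 1_{\mathcal B^c}.$$
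Then $\mathbb E[\xi\mid X]=0$. Also $\|\xi\|_\infty\to0$, by (A.6) and Assumption 5.

Keep the law of $(X,D)$. In each arm, multiply the conditional law of $Z$ given $X$ by $1+\xi$, and draw $Z_0,Z_1,D$ independently given $X$. Let the potential outcome be $G_\vartheta(r(Z-t_n))$ on $\mathcal B$ and $\varphi(Z)$ elsewhere. This defines $P_{n,\nu}$.

On $\mathcal B$ we have $\mathbb E[1+\xi\mid Z]=\ell(Z-t_n)$. So the new probability of $\{Z>t_n+u\}$ is $\alpha_ne^{-r(u)}$. The new quantile at level $1-\alpha_ne^{-x}$ is therefore exactly $G_\vartheta(x)$ for every $x\ge0$. Thus $B_j(\alpha_n)=0$ under $P_{n,\nu}$. By Lemma 1 and (A.5),
$$\{\Delta_{P_{n,\nu}}(1-\tau_n)-\Delta_P(1-\tau_n)\}/\sigma_*\to\nu.$$
The new EVIs converge to the old ones, so Assumption 1 holds, after enlarging $\bar\gamma$ if necessary.

**Step 4: Local asymptotic normality.** The new outcome differs from $\varphi(Z)$ only if $Z>t_n+\bar u$. This happens somewhere in the sample with probability $O(ke^{-\bar u})\to0$. Up to a vanishing total variation error, the likelihood ratio of the observed sample is therefore $\prod_i(1+\xi_{D_i,i})$.

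By (A.6), (A.7), dominated convergence and (A.4),
$$n\mathbb E[\pi(X)(\xi^+)^2]=k\int_{-k^{-1/4}}^\infty\frac{\{\ell(u)-1\}^2}{w(t_n+u)}e^{-u}du=\frac{h^\top\Lambda_\gamma^{-1}h}{\bar w}+o(1).$$
The second part of $\xi$ contributes $o(1)$. This follows from Assumption 5 and the inequality $\mathbb E[\xi^+\mid X]^2\le P(\mathcal B\mid X)\,\mathbb E[(\xi^+)^2\mid X]$. By (A.5), $n\mathbb E\xi_D^2\to\nu^2$.

The leading term of (A.7) is linear in $\nu$. The same argument therefore gives $n\mathbb E(\xi_D^{(\nu)}-\nu\xi_D^{(1)})^2\to0$. Since $\|\xi\|_\infty\to0$, expanding the logarithm yields
$$\sum_i\log(1+\xi^{(\nu)}_{D_i,i})=\nu\sum_i\xi^{(1)}_{D_i,i}-\nu^2/2+o_p(1).$$
The sum on the right is asymptotically standard normal by Lindeberg's theorem. Contiguity follows, and the local asymptotic minimax theorem gives the bound. ∎

### A.7 Proof of Theorem 4

**Step 1: A deviation bound.** Let $P\in\mathcal P(\beta,\theta)$. For $n'$ observations with the true weights $W_i$, put
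$$H(x)=\frac{e^x}{n'}\sum_iW_i\mathbf 1\{Y_i>\varphi(x)\}.$$
For $x\ge\log2$, this has mean $1$ and variance at most $Ke^{(1+\theta)x}/n'$.

Let $t\ge2$, $\epsilon>0$ and $\eta\ge0$, with $\epsilon+\eta\le1$. By Chebyshev's inequality, the event
$$\{H(t+\epsilon+\eta)\le e^\epsilon,\quad H(t-\epsilon-\eta)>e^{-\epsilon}\}\tag{A.8}$$
fails with probability at most $12Ke^{(1+\theta)t}/(n'\epsilon^2)$. Suppose it holds and all estimated weights are within a factor $e^\eta$ of the true ones. Then the weighted quantile $\hat y$ at tail level $e^{-t}$ satisfies
$$\varphi(t-\epsilon-\eta)<\hat y\le\varphi(t+\epsilon+\eta).\tag{A.9}$$

**Step 2: Part (i).** Write $R_n=R_n(\beta,\theta)$. Apply Step 1 at $t_n+1$, $t_n+2$ and $t_n+3$, with $n'=n$, $\eta=R_n$ and $\epsilon=xR_n$ for fixed $x$. The failure probability is at most $C/x^2+o(1)$. Since $B(\alpha_n)\le KR_n$, Lemma 1 and the smoothness of (4) give $\hat\vartheta_j=O_p(R_n)$ uniformly.

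Now $T\asymp\log n$ and $|z_\gamma(T)|\le CTe^{\gamma T}$. Lemma 1 with $\vartheta=0$, applied at $T$ and $T+1$, gives $a(t_n+T)\sim a(t_n)e^{\gamma T}$. By (1), the error in each arm is $O_p(R_n\log n)\,a(t_n+T)$, as required.

**Step 3: A family of hard laws.** Let $0<t\le(\log n)/(1+\theta+2\beta)$ with $t\asymp\log n$. Put $\delta=c_0e^{-\beta t}$ for a small constant $c_0$, and define
$$\ell(x)=1\quad(x\le t),\qquad\ell(x)=(1+\delta)e^{-\delta(x-t)}\quad(x>t).$$
Let $X$ be standard exponential and $\pi_1(x)=e^{-\theta x}/2$. Given $X$, let $Y(1)=e^{\bar\gamma X}$ with probability $\ell(X)/2$, and let it be uniform on $(0,1)$ otherwise. Let $Y(0)$ be an independent standard Pareto variable with EVI $\bar\gamma$. Call this law $P_t$, and let $P_\circ$ be the law obtained with $\delta=0$.

Under $P_t$, the function $\log\varphi_1$ is continuous on $[\log2,\infty)$. It has slope $\bar\gamma$ up to $t+\log2$ and slope $\gamma_1=\bar\gamma/(1+\delta)$ afterwards. For $s\le1/2$ and small $c_0$, it follows that
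$$B_1(s)\le C\delta\,\mathbf 1\{s>e^{-t-1}\}\le Ks^\beta.\tag{A.10}$$

For $x\ge0$, the event $\{Y(1)>e^{\bar\gamma x}\}$ has probability $s\le e^{-x}$. Given this event, $X-x$ has hazard rate at least one. Hence $v_1(s)\le2e^{\theta x}/(1-\theta)\le Ks^{-\theta}$. Also $B_0=0$ and $v_0\le2$. So $P_t$ and $P_\circ$ lie in $\mathcal P(\beta,\theta)$ for large $n$.

Bound the Bernoulli Kullback–Leibler divergence by the $\chi^2$ divergence, and use $|\ell(x)-1|\le\delta(1+x-t)$ for $x>t$. This gives
$$\mathrm{KL}(P_t^n\|P_\circ^n)\le n\mathbb E[\pi_1(X)\{\ell(X)-1\}^2]\le3c_0^2\,ne^{-(1+\theta+2\beta)t}.\tag{A.11}$$

Passing from $P_\circ$ to $P_t$ lowers $\log q_1(1-\tau_n)$ by $\bar\gamma\delta\{\log(1/(2\tau_n))-t\}/(1+\delta)$. This is of order $\delta\log n$ and tends to zero. Therefore
$$\Delta_{P_\circ}(1-\tau_n)-\Delta_{P_t}(1-\tau_n)\asymp\tau_n^{-\bar\gamma}\,\delta\log n.\tag{A.12}$$
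Under both laws, the denominator of $\mathcal L$ is at most $C\tau_n^{-\bar\gamma}$.

**Step 4: Part (ii).** Take $e^{(1+\theta+2\beta)t}=n$, so that $\delta=c_0R_n$. For small $c_0$, (A.11) is at most $1/2$. The two-point bound and (A.12) complete the proof. ∎

### A.8 Proof of Theorem 5

**Step 1: A good event.** Put $\eta=\bar R_n(\beta,\theta)$. With $t=l$ and $\epsilon=\epsilon_l$, the event (A.8) fails in a given block with probability at most $12/49<1/4$. These events involve only the true weights, so they are independent across blocks. By Hoeffding's inequality, a majority fail with probability at most $e^{-n_b/8}\le(\log n)^{-2}$.

The rule uses $O(\log n)$ levels. So, with probability tending to one uniformly, every $\check y_l$ that it uses satisfies (A.9) with $t=l$ and $\epsilon=\epsilon_l$. We work on this event.

For $l\in\mathcal R$ and $i=0,1,2$, Lemma 1 with anchor $l-1$ gives
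$$\Big|\frac{\check y_{l+i}-\varphi(l-1)}{a(l-1)}-g_\gamma(1+i)\Big|\le(1+o(1))e^{\gamma(1+i)}\epsilon_{l+2}+C(e^{-\beta l}+\eta).\tag{A.13}$$
For $\gamma>0$ we have $(1+e^\gamma)/g_\gamma(1)\le2+\gamma$. Taking logarithms of the two spacings therefore gives, for large $n$,
$$|\check\gamma_l-\gamma|\le\lambda_l+C_1(e^{-\beta l}+\eta).\tag{A.14}$$
In particular, $\check\gamma_l\ge\underline\gamma/2$ throughout $\mathcal R$.

**Step 2: Part (i).** Let $l^*$ be the least integer with $\lambda_l\ge C_1(e^{-\beta l}+\eta)$. Then $\lambda_{l^*}\asymp e^{-\beta l^*}\asymp\eta$, and $l^*\in\mathcal R$ for large $n$. By (A.14), $|\check\gamma_l-\gamma|\le2\lambda_l$ for all $l\ge l^*$ in $\mathcal R$. Hence
$$\hat l\le l^*,\qquad|\check\gamma_{\hat l}-\gamma|\le6\lambda_{l^*}.$$

We must also control the fitted location and scale. For $\hat l\le i\le l^*$,
$$\check\varphi(i+1)-\check\varphi(i)=S_{\hat l}\,e^{(i-\hat l)\check\gamma_{\hat l}}=S_i\exp\Big\{\sum_{l=\hat l}^{i-1}(\check\gamma_{\hat l}-\check\gamma_l)\Big\}=S_i\{1+O(\eta)\}.$$
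The last step uses the selection rule and the geometric growth of $\lambda_l$. The $S_i$ also grow geometrically, so summing over $\hat l\le i<l^*$ gives
$$\check\varphi(l^*)=\check y_{l^*}+O(\eta S_{l^*}).$$

Together with (A.13) at $l=l^*$, these bounds show that $u\mapsto\check\varphi(l^*+u)$ equals $G_\vartheta$, with anchor $l^*$ and $|\vartheta|\le C\eta$. Moreover, $B(e^{-l^*})\le C\eta$ and $\log(1/\tau_n)-l^*\asymp\log n$. The conclusion follows as in Step 2 of Section A.7.

**Step 3: Part (ii).** For $\beta\in[\beta_1,\beta_2]$, take the law $P_t$ of Section A.7 with $e^{(1+\theta+2\beta)t}=n/\log\log n$. Then $\delta=c_0\bar R_n(\beta,\theta)$, and (A.11) is at most $3c_0^2\log\log n$. All constants are uniform in $\beta$, and all these laws share one propensity score.

As $\beta$ varies, $\log\bar R_n(\beta,\theta)$ covers an interval of length of order $\log n$. We can thus choose $N\asymp\log n$ values of $\beta$ whose consecutive rates differ by a large fixed factor. By (A.12), for small $c$, the sets of estimates with $\mathcal L<c\bar R_n(\beta,\theta)\log n$ under these $N$ laws are disjoint.

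Any estimator therefore defines a test between the laws. By Fano's inequality, its maximal error probability is at least $1-3c_0^2-o(1)$. This exceeds $1/2$ for small $c_0$.

**Step 4: Part (iii).** Let $e^{(1+\theta+2\beta)t}=n$ and $\delta=c_0e^{-\beta t}$. Let $V$ be an unobserved standard exponential variable. Let $X\in\{0,1\}$ satisfy
$$P(X=1\mid V)=1-e^{-\delta(V-t)_+},\qquad\pi_1(0)=\tfrac12,\qquad\pi_1(1)=\delta e^{-\theta t}/\theta^2.$$
Then $\omega:=P(X=1)=\delta e^{-t}/(1+\delta)$. Let $Y(0)$ be as in Section A.7. Under $P'$, set $Y(1)=e^{\bar\gamma V}$. Under $P''$, use the same value when $X=0$, and an independent uniform variable on $(0,1)$ when $X=1$.

Under $P'$ we have $B_1=0$. For $x\ge0$,
$$P(X=1\mid V>x)\le\delta\,\mathbb E[(V-t)_+\mid V>x]\le\delta e^{\theta(x-t)}/\theta.$$
Hence $v_1(e^{-x})\le2+\theta e^{\theta x}\le Ke^{\theta x}$, and $P'\in\mathcal P(\beta',\theta)$.

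Under $P''$ we have $v_1(s)=2$ for $s\le1/2$. Moreover,
$$\log\varphi_1(x)=-\bar\gamma\log(e^{-x}+\omega)\qquad\text{for }\log2\le x\le t+\log(1+\delta),$$
and $\log\varphi_1$ has slope $\bar\gamma/(1+\delta)$ afterwards. Its slope always lies in $[\bar\gamma/(1+\delta),\bar\gamma]$. So (A.10) holds and $P''\in\mathcal P(\beta,0)$. The same formulas show that the two targets differ by order $\tau_n^{-\bar\gamma}\delta\log n$, and that the denominator of $\mathcal L$ is at most $C\tau_n^{-\bar\gamma}$.

The two samples can be coupled to agree unless some unit has $X=1$ and $D=1$. This has probability at most $n\omega\pi_1(1)\le c_0^2/\theta^2$, which is at most $1/2$ for small $c_0$. Since $\delta=c_0R_n(\beta,\theta)$, the two-point bound proves the claim. ∎
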